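# The Directed Circular Bandwidth Problem and Short Lattice Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to place the $n$ vertices of a directed graph at equally spaced points of a circle so that the longest edge, measured clockwise, is as short as possible. For the sum of the edge lengths, Naor and Schwartz gave a polylogarithmic approximation. For the maximum, we give a randomized $\tilde O(\sqrt n)$-approximation and determine what it takes to lower the exponent. A randomized polynomial-time $O(n^{1/2-\varepsilon})$-approximation exists for some $\varepsilon>0$ *if and only if* the shortest vector problem in $d$-dimensional lattices can be approximated within some polynomial in $d$ in randomized polynomial time. We also show that, for some $\varepsilon>0$, there is no polynomial-time $n^{\varepsilon}$-approximation unless P = NP, while the gap problem with factor $n^{1/2-\varepsilon}$ is in coNP. The lattices enter through the winding numbers of the cycles of the graph.

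## 1 Introduction

The subject of this paper is the *directed circular bandwidth* (DCB) problem. The vertices of a directed graph are to be assigned to distinct, equally spaced points of a circle. Every edge travels clockwise from its tail to its head, and we wish to minimize the largest distance that an edge travels.

Minimizing a weighted sum of these distances is the directed circular arrangement problem. Liberatore [20] approximated it within $\tilde O(\sqrt n)$, and Naor and Schwartz [22] lowered the factor to $O(\log n\log\log n)$. Minimizing the maximum in an undirected graph also admits a polylogarithmic factor. Folding the circle onto a line shows that this problem agrees with ordinary bandwidth up to a factor of two, so Feige's algorithm [7] applies.

Less is known when directions and the maximum are combined. For acyclic graphs on a line, Garey, Graham, Johnson and Knuth [9] proved NP-hardness, and padding with isolated vertices carries this over to DCB. Jain et al. [15] gave exponential-time algorithms for a different directed version on a line. For DCB we know of no earlier nontrivial approximation algorithm and no earlier polynomial hardness factor.

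Two difficulties separate DCB from these problems. The algorithm of [22] deletes a light separator, arranges each remaining piece on a line, and pays for the edges that go backward. Under the maximum, one backward edge ruins the solution, so nothing may be deleted. The second difficulty is arithmetic. Every directed cycle goes around the circle a positive integer number of times. When all edges are short, the short undirected cycles of the graph impose linear relations on these integers. A linear program sees the relations, but it does not see integrality.

The applications discussed in [20, 22] have natural worst-case forms. In a periodic broadcast, an edge says that a client who has received one item will need another, and DCB minimizes the longest wait. In a unidirectional ring, DCB minimizes the largest number of hops between two communicating stations.

## 2 Our Results

We prove the following statements. All algorithms run in polynomial time.

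* A randomized algorithm finds an arrangement whose longest edge has length $\tilde O(OPT^2)$. It is therefore an $\tilde O(\sqrt n)$-approximation (Theorem 5).
* DCB has a randomized $O(n^{1/2-\varepsilon})$-approximation for some $\varepsilon>0$ if and only if the shortest vector problem has a randomized $O(d^C)$-approximation for some constant $C$ (Theorem 16).
* For some $\varepsilon>0$, a deterministic $n^\varepsilon$-approximation implies P = NP (Theorem 17). This uses a recent theorem of Hair and Sahai [14].
* For some $\varepsilon>0$, the gap problem with factor $n^{1/2-\varepsilon}$ is in coNP (Theorem 12).
* For every fixed $p>2$ and $\varepsilon>0$, an $O(n^{1/2-1/p-\varepsilon})$-approximation for the $\ell_p$ norm of the edge lengths also yields a polynomial approximation for the shortest vector problem (Theorem 18).

The second statement is our main result. That no polynomial factor is achievable for short lattice vectors is a standard assumption of lattice-based cryptography [1, 25]. Thus the approximation exponent of DCB is exactly $1/2$ if this assumption holds, and is smaller if it fails. The last statement shows that, under the same assumption, the polylogarithmic guarantee of [22] for $p=1$ extends to no $p>2$. We leave the range $1<p\le 2$ open.

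The algorithm builds a directed metric that records what is forced about the relative positions of nearby vertices. Where its balls contain few vertices, a fractional solution can be turned into a map to the circle by local operations. The crowded balls can be represented by a few centers. Integrality then concerns only a few variables, and approximate shortest vectors suffice to handle them. In the other direction, a triangular grid forces one winding number to be the sum of two others, and such equations can express a lattice.

Several ingredients come from earlier work.

* Periodic tensions are due to Serafini and Ukovich [26]. Our directed metric is computed by path consistency, as in temporal constraint networks [4].
* The spreading constraints are those of [6, 22]. Lemma 3 adapts Feige's analysis [7], using random functions of the kind introduced by Rao [24].
* The doubly exponential thresholds in Lemma 8 go back to Seymour [27]. Section 5 is guided by the principle that a space whose balls have small volume is close to one of lower dimension [12, 23].
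* Lemma 10 is a variant of Lenstra's algorithm [19] that does not branch.
* The graphs of Section 7 are directed versions of the classical presentation complex. Winding numbers were used for hardness of promise problems in [17]. Our way of excluding the zero vector follows [10].

## 3 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ vertices, at least one edge and no loops. An *arrangement* is a bijection $f:V\to\{0,\dots,n-1\}$. The length of an edge $(u,v)$ is
$$\ell_f(u,v)=(f(v)-f(u))\bmod n .$$
The *width* of $f$ is its largest edge length, and $OPT(G)$ is the least width of an arrangement.

Paths ignore edge directions unless we say otherwise. An edge is *inside* a set if both of its ends belong to the set. For a real function $g$ on vertices and an edge $e=(u,v)$, put $\partial g(e)=g(v)-g(u)$.

Logarithms have base two, and $n$ is assumed to exceed a suitable constant. Randomized algorithms succeed with probability at least $1/2$, which can be amplified by repetition. Uniform real numbers can be replaced throughout by numbers with polynomially many random bits.

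**Definition 1.** *A* tension *on $U\subseteq V$ assigns a real number $a_e$ to every edge $e$ inside $U$, and comes with a* phase *function $\theta:U\to[0,1)$ such that*
$$a_e\equiv\partial\theta(e)\pmod 1 .$$

A sum of tensions on $V$ is again a tension. A positive tension describes a placement on a circle of circumference one in which $e$ travels a distance $a_e$ clockwise.

In the *shortest vector problem* (SVP), we are given a rational basis of a lattice $\Lambda\subset\mathbb R^d$. A $\gamma$-approximation must output a nonzero vector of $\Lambda$ whose Euclidean length is at most $\gamma$ times the minimum $\lambda_1(\Lambda)$. The dual lattice is denoted by $\Lambda^*$. We use the following known facts.

**(F1)** [3, 21] For an $n$-point metric and $\delta>0$, one can sample in polynomial time a partition into parts of diameter at most $\delta$ in which every point is *padded* with probability at least $1/2$. Padded means that its ball of radius $\delta/(C\log n)$ lies in one part, for an absolute constant $C\ge1$.

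**(F2)** [11] Let $K\subset\mathbb R^k$ be a rational polytope whose vertices have polynomial bit size and over which linear functions can be optimized in polynomial time. One can compute its affine hull in polynomial time. If $K$ has full dimension, one can compute a rational point $x^\circ$ and a rational invertible matrix $T$ such that $T(K-x^\circ)$ contains the unit ball and lies in the ball of radius $\kappa=(2k)^{O(1)}$, both centered at the origin.

**(F3)** [2] Every point of $\mathbb R^k$ is within distance $k/\lambda_1(\Lambda^*)$ of a full-rank lattice $\Lambda\subset\mathbb R^k$.

**(F4)** [5], improving [16]. Given an oracle that approximates SVP within $\gamma$, the closest vector problem in dimension $k$ can be approximated within $\gamma^2\sqrt k$ in polynomial time.

**(F5)** [8] Given $y\in\mathbb Q^k$ and an integer $N\geq 2$, one can find in polynomial time a vector $\bar y\in\mathbb Z^k$ with entries of $O(k^3+k^2\log N)$ bits such that $\langle \bar y,x\rangle$ and $\langle y,x\rangle$ have the same sign (positive, negative or zero) for all $x\in\mathbb Z^k$ with $\|x\|_1<N$.

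## 4 An Approximation Algorithm for Directed Circular Bandwidth

We try every integer $B<n$ as a guess for $OPT(G)$ and keep the best arrangement found. A run is abandoned if one of its steps fails. Fix $B$, and put
$$m=n/B,\qquad R=\lfloor m/50\rfloor,\qquad M=12R<m/4 .$$
If $m<\log^7 n$, every arrangement has width at most $B\log^7n$. We therefore assume that $m\ge\log^7n$. We reject $B$ if $G$ has two antiparallel edges, since then $OPT(G)\ge n/2$.

Suppose that $f^*$ has width at most $B$. Let $\Delta^*(u,v)$ be the number in $(-m/2,m/2]$ that is congruent to $(f^*(v)-f^*(u))/B$ modulo $m$. On edges we have $0<\Delta^*\le1$.

### 4.1 A Local Directed Metric

We compute upper bounds $D(u,v)$ on the unknown numbers $\Delta^*(u,v)$. Initially $D(v,v)=0$, each edge $(u,v)$ has $D(u,v)=1$ and $D(v,u)=0$, and all other values are infinite. For a triple $u,v,x$, let
$$D'=\min\{D(u,x),\,D(u,v)+D(v,x)\},\qquad D''=\min\{D(x,u),\,D(x,v)+D(v,u)\}.$$
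If $D'+D''\le M$, replace $D(u,x)$ by $D'$ and $D(x,u)$ by $D''$. Repeat until no triple causes a change. Finite values are integers in $[0,M]$ and only decrease, so this takes polynomial time.

At all times, $D(u,v)$ and $D(v,u)$ are either both infinite or have sum at most $M$. In the latter case we call $u$ and $v$ *linked*. By induction, linked vertices are joined by a path in $G$. Define
$$\rho(u,v)=\min\{D(u,v)+D(v,u),\,M+1\},\qquad \mathrm{Ball}(c,r)=\{v:\rho(c,v)\le r\}.$$
Write $\rho_c=\rho(c,\cdot)$. For $v$ linked to $c$, put $H_c(v)=D(c,v)-D(v,c)$.

**Lemma 1.**

1. *$\rho$ is an integer-valued pseudometric, and $\rho(u,v)\le 1$ for every edge $(u,v)$.*
2. *If $c$ is linked to both ends of an edge $e$, then $|\partial\rho_c(e)|\le\partial H_c(e)\le 2$.*
3. *If $f^*$ has width at most $B$, then $-D(v,u)\le\Delta^*(u,v)\le D(u,v)$ for all linked pairs. Moreover, $\Delta^*(u,v)+\Delta^*(v,x)=\Delta^*(u,x)$ whenever $v$ is linked to $u$ and to $x$.*

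*Proof.* If $\rho(u,v)+\rho(v,x)\le M$, the update rule applies to $u,v,x$. Since it causes no change, the triangle inequality holds. Otherwise the sum is at least $M+1\ge\rho(u,x)$. This proves (1).

Similarly, $D$ obeys the directed triangle inequality on pairwise linked triples. For $e=(u,v)$ we have $D(u,v)\le1$ and $D(v,u)=0$. Hence both $D(c,v)-D(c,u)$ and $D(u,c)-D(v,c)$ lie in $[0,1]$. Their difference is $\partial\rho_c(e)$ and their sum is $\partial H_c(e)$, which proves (2).

The bounds in (3) hold initially. Suppose that they hold, and that $v$ is linked to $u$ and $x$. Then $\Delta^*(u,v)+\Delta^*(v,x)$ has absolute value at most $2M<m/2$ and is congruent to $\Delta^*(u,x)$. The two numbers are thus equal, and an update preserves the bounds. □

Part (2) is what allows us to respect the edge directions. A $1$-Lipschitz function of $\rho_c$ may decrease along some edges, but adding $H_c$ makes it nondecreasing on all edges near $c$.

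### 4.2 A Spreading Metric with Winding Numbers

Fix a parameter $h$ with $1\le h\le n$. A vertex $v$ is *heavy* if $|\mathrm{Ball}(v,R)|>n/h$, and *light* otherwise. Let $S$ be a maximal set of heavy vertices at pairwise $\rho$-distance more than $2R$. Their balls of radius $R$ are disjoint, so $|S|<h$. Every heavy vertex is within distance $2R$ of $S$.

Our linear program has a variable $\Delta(u,v)\in[-M,M]$ for each linked ordered pair and a variable $\varphi_s\in[0,1]$ for each $s\in S$. It also has a symmetric metric $\sigma$ on $V$ with $1\le\sigma(u,v)\le n$ for $u\neq v$. The remaining constraints are
$$\begin{aligned}
&\Delta(u,v)+\Delta(v,x)=\Delta(u,x) &&\text{for pairwise linked }u,v,x, &&(1)\\
&\sigma(u,v)/B\le\Delta(u,v)\le1 &&\text{for }(u,v)\in E, &&(2)\\
&\textstyle\sum_{v\in X}\sigma(u,v)\ge\frac14(|X|^2-1) &&\text{for }u\in X\subseteq V, &&(3)\\
&z_{st}=\varphi_s-\varphi_t+\Delta(s,t)/m &&\text{for distinct linked }s,t\in S. &&(4)
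\end{aligned}$$
Constraints (3) can be separated by sorting the distances from $u$, so we can optimize over this system in polynomial time. The vector $z$ has fewer than $h^2$ coordinates, all in $[-2,2]$. For a positive integer $q$, we call a feasible solution *$q$-integral* if $qz$ is an integer vector.

**Lemma 2.** *If $OPT(G)\le B$, there is a $1$-integral solution.*

*Proof.* Take $\Delta=\Delta^*$ and $\varphi_s=f^*(s)/n$, and let $\sigma$ be the undirected circular distance under $f^*$. Lemma 1 gives (1) and the bounds on $\Delta$. Constraint (2) is immediate. Constraint (3) holds because at most two vertices lie at each positive distance from $u$. Finally, $\Delta^*(s,t)/m\equiv\varphi_t-\varphi_s\pmod 1$, so $z$ is integral. □

### 4.3 The Algorithm

> **APPROXDCB**$(G,B,h)$
>
> 1. Compute $D$, $\rho$ and $S$.
> 2. Find a $q$-integral solution of the linear program. For $h=1$, any feasible solution will do, with $q=1$. For $h>1$, use Lemma 10.
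> 3. Turn the solution into a tension on $V$ (Theorem 9).
> 4. Turn the tension into an arrangement (Lemma 3).

A tension may put many vertices at nearly the same phase. Step (4) separates them by a random perturbation that is too small to reverse an edge.

**Lemma 3.** *Let $\sigma$ be the metric of a feasible solution, and let $a$ be a tension on $V$ with $\sigma(e)/n\le a_e\le\alpha$ for all edges. In randomized polynomial time, with probability $1-O(1/n)$, one can find an arrangement of width $O(\alpha n\log^5n)$.*

*Proof.* For each scale $\delta=2^j$ with $-1\le j\le\log n$, sample $O(\log n)$ partitions of $(V,\sigma)$ by (F1). With probability at least $1-1/n$, every vertex is padded at least once at every scale. Fix such a family, consisting of $\tau=O(\log^2n)$ partitions.

For a part $Q$ at scale $\delta$, let $b_Q(v)=\min\{\delta,\sigma(v,V\setminus Q)\}$. Choose an independent uniform $\eta_Q\in[0,1]$ for every part of every partition. With $\theta$ the phase function of $a$, set
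$$\Phi=\frac1{4\tau}\sum_Q\eta_Qb_Q,\qquad \pi(v)=\big(n\theta(v)+\Phi(v)\big)\bmod n .$$
We arrange the vertices in order of $\pi$, breaking ties arbitrarily.

Each $b_Q$ is $1$-Lipschitz, and at most $2\tau$ of these functions are nonzero on a given pair of vertices. Thus $|\partial\Phi(e)|\le\sigma(e)/2$, and
$$0<na_e+\partial\Phi(e)\le 3\alpha n/2 .$$
We may assume that $3\alpha/2<1$, as the lemma is trivial otherwise. The middle expression is then the clockwise distance between the $\pi$-values of the ends of $e$. Since $\alpha n\ge1$, it suffices to show that each of the $n$ unit arcs receives $O(\log^5n)$ vertices.

Fix a unit arc $J$ and distinct vertices $v_1,\dots,v_k$. For $i\ge2$, let $t_i=\min_{j<i}\sigma(v_i,v_j)$. Choose a part $Q_i$ in which $v_i$ is padded, at a scale in $[t_i/2,t_i)$. It contains none of $v_1,\dots,v_{i-1}$. In particular, the parts $Q_i$ are distinct.

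Fix all the other coefficients, and reveal $\eta_{Q_2},\dots,\eta_{Q_k}$ in this order. The position $\pi(v_i)$ does not depend on the coefficients after $\eta_{Q_i}$. Given the earlier ones, it is uniform on an arc whose length is $\Omega(t_i/\log^3n)$ and at most $n$. Hence
$$\Pr[\pi(v_1),\dots,\pi(v_k)\in J]\le\prod_{i=2}^k\frac{O(\log^3n)}{t_i}.$$

By (3), the $j$th nearest other vertex to $u$ is at distance at least $j/4$. So $\sum_{v\ne u}1/\sigma(u,v)=O(\log n)$, and the sum of $1/t_i$ over all choices of $v_i$ is $O(k\log n)$. The expected number of ordered $k$-tuples in $J$ is therefore at most $nZ^k$, where $Z=O(k\log^4n)$.

Take $k=\lceil3\log n\rceil$. If $J$ receives at least $2Z+k$ vertices, it contains at least $(2Z)^k$ tuples. By Markov's inequality, this has probability at most $n2^{-k}\le n^{-2}$. A union bound over the arcs completes the proof. □

**Theorem 4.** *Given a $q$-integral solution, Steps (3) and (4) produce, with probability at least $1/2$, an arrangement of width*
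$$O\big((qB+B^2/h)\log^{17}n\big).$$
*This does not require that $OPT(G)\le B$.*

*Proof.* Theorem 9, proved in the next section, gives a tension with
$$\frac{\Delta(e)}m\le a_e\le O\Big(\Big(\frac qm+\frac n{hm^2}\Big)\log^{12}n\Big).$$
By (2), the left side is at least $\sigma(e)/n$. Apply Lemma 3 and substitute $m=n/B$. □

**Theorem 5.** *A randomized polynomial-time algorithm finds an arrangement of width $O(OPT(G)^2\log^{17}n)$. Its approximation factor is $O(\sqrt n\log^{9}n)$.*

*Proof.* Take $h=1$, so that $S$ is empty and there are no variables $z$. For $B=OPT(G)$, the program is feasible by Lemma 2, and Theorem 4 applies with $q=1$. Every arrangement has width less than $n$, so the factor is at most $\min\{n/B,\,O(B\log^{17}n)\}$. □

## 5 Constructing a Tension

Constraint (1) says that near any vertex $c$, the edge values $\Delta(e)$ are the differences of the real function $\Delta(c,\cdot)$. This gives a tension on a ball around $c$. We extend such local tensions to all of $V$ and add them up.

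### 5.1 Extending a Tension by Zero

Given a tension $a$ with phase function $\theta$, call an edge *level* if $a_e=\partial\theta(e)$ as real numbers. A *level path* is a path of level edges. If $a=\partial g$ and $\theta=g\bmod1$ for a real function $g$, then an edge is level exactly when $\lfloor g\rfloor$ agrees on its ends.

**Lemma 6.** *Let $a$ be a tension on $U$, let $X\subseteq U$, and let $Y\supseteq X$ be the set of vertices joined to $X$ by level paths. Suppose that all neighbors of $Y$ in $G$ belong to $U$. Then one can compute a tension $a'$ on $V$ such that:*

* *$a'_e=a_e$ for edges inside $X$;*
* *$a'_e$ lies between $0$ and $a_e$ for edges inside $U$;*
* *$a'_e=0$ for all other edges.*

*Proof.* Keep the phases on $Y$ and give every other vertex phase $0$. Put $a'_e=a_e$ inside $Y$, and $a'_e=0$ if $e$ has no end in $Y$. Any remaining edge $e=(u,v)$ is inside $U$ and is not level.

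If $u\in Y$, then $\theta(u)+a_e\notin[0,1)$. Put $a'_e=1-\theta(u)$ if this number is at least $1$, and $a'_e=-\theta(u)$ if it is negative.

If $v\in Y$, then $\theta(v)-a_e\notin[0,1)$. Put $a'_e=\theta(v)$ if this number is negative, and $a'_e=\theta(v)-1$ if it is at least $1$.

In each case $a'_e$ has the required residue and lies between $0$ and $a_e$. □

### 5.2 Region Growing

To apply Lemma 6, we must stop all level paths. We do so by shifting the phase at random on several small spheres. Put $L=\lceil4\log n\rceil$. All radii $r$ below satisfy
$$R/\log^5(2n)\le r\le R. \tag{5}$$
In particular, $r=\Omega(\log^2n)$.

**Lemma 7.** *Suppose that $r$ satisfies (5), that $|\mathrm{Ball}(c,r)|\le N$, and that $j\in\{1,2\}$. Put $w=\lfloor r/(30L)\rfloor$ and $\mu=2N/w^2=O(N\log^2n/r^2)$. One can sample a function $\xi:V\to\mathbb R$ with the following properties.*

1. *$\xi$ is a $\mu$-Lipschitz function of $\rho_c$, and it vanishes unless $jr/8<\rho_c<(j+1)r/8-1$.*
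2. *Let $g$ be any fixed real function on $\mathrm{Ball}(c,3r/8)$. With probability at least $1-2n^{-3}$, the function $\lfloor g+\xi\rfloor$ is nonconstant on every path in this ball that joins $\{\rho_c\le jr/8\}$ to $\{\rho_c\ge(j+1)r/8-1\}$.*

*Proof.* The open interval in (1) contains at least $r/8-2\ge r/10\ge3wL$ integers. Choose in it $L$ disjoint blocks of $3w$ consecutive integers. The middle third of block $i$ contains a radius $t_i$ whose sphere $W_i=\{v:\rho_c(v)=t_i\}$ has at most $N/w$ vertices. With independent uniform $\eta_i\in[0,1]$, define
$$\xi(v)=\mu\sum_{i=1}^L\eta_i\,\max\{0,\;w-|\rho_c(v)-t_i|\}.$$
As functions of the radius, the summands have disjoint supports. This gives (1).

On $W_i$ we have $\xi=(2N/w)\eta_i$. A given integer is therefore a value of $\lfloor g+\xi\rfloor$ on $W_i$ with probability at most $|W_i|\,w/(2N)\le1/2$. These events are independent for different $i$. Once $\eta_1$ is fixed, at most $n$ integers occur on $W_1$. So the probability that some integer occurs on all the spheres is at most $n2^{1-L}\le2n^{-3}$.

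Every path in (2) meets every $W_i$, because $\rho_c$ is integer-valued and changes by at most one along an edge. □

Next we cover the light vertices by balls. We allow many balls to overlap only when they contain correspondingly few vertices.

**Lemma 8.** *One can compute a set of centers $c$, with radii $r_c$ satisfying (5) and numbers $N_c\ge|\mathrm{Ball}(c,r_c)|$, such that the balls $\mathrm{Ball}(c,r_c/16)$ cover the light vertices and, for every vertex $v$,*
$$\sum_{c:\ \rho(c,v)\le3r_c/8}\Big(\frac1m+\frac{N_c}{r_c^2}\Big)=O\Big(\Big(\frac1m+\frac n{hm^2}\Big)\log^{10}n\Big).$$

*Proof.* Let $r_i=R/32^i$ and $N_i=(2n/h)\,2^{-2^i}$. Then $N_0=n/h$ and $N_i^2/N_{i+1}=2n/h$.

The *class* of a light vertex $u$ is the least $i\ge0$ with $|\mathrm{Ball}(u,r_{i+1})|>N_{i+1}$. Such a vertex satisfies $1\le|\mathrm{Ball}(u,r_i)|\le N_i$. Hence $2^i\le\log(2n)$, and $r_i$ satisfies (5). In each class $i$, choose a maximal set of centers at pairwise distance more than $2r_{i+1}=r_i/16$, and give them the parameters $r_i$ and $N_i$. The covering property follows from maximality.

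Suppose that $k\ge1$ centers of class $i$ are within distance $3r_i/8$ of $v$, and let $c$ be one of them. Their balls of radius $r_{i+1}$ are disjoint and lie in $\mathrm{Ball}(c,r_i)$. Thus $k\le N_i/N_{i+1}$, and
$$kN_i/r_i^2\le 2n/(hr_i^2).$$

If $k\ge2$, then $c$ is linked to another center at distance more than $r_i/16$. A path between the two visits every intermediate integer value of $\rho_c$. So $N_i\ge r_i/16$, and $1/m\le1/r_i\le16N_i/r_i^2$.

For any $k$, class $i$ therefore contributes at most $1/m+34n/(hr_i^2)$. Summing over the classes and using (5) gives the bound. □

### 5.3 Adding the Local Tensions

**Theorem 9.** *Given a $q$-integral solution, one can find in randomized polynomial time, with probability $1-O(1/n)$, a tension $a$ on $V$ such that every edge satisfies*
$$\frac{\Delta(e)}m\le a_e\le O\Big(\Big(\frac qm+\frac n{hm^2}\Big)\log^{12}n\Big).$$

*Proof.* For each center $c$ of Lemma 8, put $X_c=\mathrm{Ball}(c,r_c/4)$ and $U_c=\mathrm{Ball}(c,3r_c/8)$. Use Lemma 7 to sample a function $\xi_c$ with $j=1$ and a function $\xi'_c$ with $j=2$, all independently. Let $\mu_c$ be their Lipschitz bound. We will use part (2) of that lemma at most $2n^2$ times, so all its conclusions hold together with probability at least $1-4/n$.

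*The light vertices.* On $U_c$, define
$$g_c=\Delta(c,\cdot)/m+\mu_cH_c+\xi'_c .$$
By constraint (1), every edge inside $U_c$ has
$$\partial g_c(e)=\Delta(e)/m+\mu_c\,\partial H_c(e)+\partial\xi'_c(e).$$
Lemma 1 shows that this number lies in $[0,\,1/m+3\mu_c]$.

By Lemma 7, no level path of the tension $\partial g_c$ leads from $X_c$ to $\{\rho_c\ge3r_c/8-1\}$. Lemma 6 thus gives a tension $a^c$ on $V$ that vanishes on edges not inside $U_c$ and satisfies $0\le a^c_e\le1/m+3\mu_c$.

Inside $X_c$, the function $\xi'_c$ vanishes, so $a_e^c=\Delta(e)/m+\mu_c\partial H_c(e)$. Also, $\partial\xi_c(e)$ is zero unless $e$ is inside $X_c$, and there its absolute value is at most $\mu_c\partial H_c(e)$. Hence every edge satisfies
$$a^c_e\ \ge\ |\partial\xi_c(e)|+\mathbf 1[e\text{ is inside }X_c]\,\frac{\Delta(e)}m. \tag{6}$$

*The heavy vertices.* Let $X$ be the set of heavy vertices, let $U=\{v:\rho(S,v)\le5R\}$, and put $\Xi=\sum_c\xi_c$. If $S$ is empty, so are $X$ and $U$. For $s\in S$, define on $\mathrm{Ball}(s,6R)$ the function
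$$\psi_s=q\big(\varphi_s+\Delta(s,\cdot)/m\big)+\Xi .$$
Suppose that $v$ lies in the domains of $\psi_s$ and $\psi_t$, with $s\ne t$. Then $s,t,v$ are pairwise linked, since $12R=M$. Constraints (1) and (4) give
$$\psi_s(v)-\psi_t(v)=qz_{st}\in\mathbb Z .$$
The functions $\psi_s\bmod1$ therefore define a single phase function on $U$. Every edge inside $U$ is inside the domain of some $\psi_s$, so
$$b_e=q\Delta(e)/m+\partial\,\Xi(e)=\partial\psi_s(e)$$
is a tension on $U$.

We claim that no level path of $b$ leads from $X$ to $\{\rho(S,\cdot)\ge4R\}$. Suppose that one does, and stop it at the first vertex $y$ with $\rho(S,y)=4R$. This vertex is light, so $\rho(c,y)\le r_c/16$ for some center $c$. Choose $s\in S$ with $\rho(s,y)=4R$.

All of $U_c$ is at distance less than $R$ from $y$. Hence $U_c\subseteq\mathrm{Ball}(s,5R)$, and $U_c$ has no heavy vertex. The last stretch of the path inside $U_c$ therefore starts at a vertex with $\rho_c>3r_c/8-1$ and ends at $y$. The function $\lfloor\psi_s\rfloor$ is constant on this stretch.

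Lemma 7 excludes such a path. We apply it to $\xi_c$ and the function $g=\psi_s-\xi_c$, which is independent of $\xi_c$, for every pair $(c,s)$ with $U_c\subseteq\mathrm{Ball}(s,5R)$. This proves the claim.

By the claim, Lemma 6 applies to $b$ and $X$. It gives a tension $a^0$ on $V$ with
$$\mathbf 1[e\text{ is inside }X]\,\frac{q\Delta(e)}m-\sum_c|\partial\xi_c(e)|\ \le\ a^0_e\ \le\ \frac qm+\sum_c|\partial\xi_c(e)| . \tag{7}$$

*The sum.* Let $a=a^0+\sum_ca^c$. An edge that is not inside $X$ has a light end, and so it is inside some $X_c$. Adding (6) and (7) gives $a_e\ge\Delta(e)/m$ for every edge. In the other direction,
$$a_e\le \frac qm+\sum_{c:\ e\text{ inside }U_c}\Big(\frac1m+4\mu_c\Big).$$
Since $\mu_c=O(N_c\log^2n/r_c^2)$, Lemma 8 gives the stated bound. □

## 6 Better Arrangements from Short Vectors

By Theorem 4, increasing $h$ helps as long as $q$ stays small. We now show that $q$ can be kept polynomial in $h$ if SVP has a polynomial approximation.

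**Lemma 10.** *Let $K\subseteq[-2,2]^d$, with $d\ge1$, be a polytope as in (F2) that contains an integer point. Suppose that we have an oracle approximating SVP in each dimension $k$ within $O(k^C)$. In polynomial time we can find $z\in K$ and a positive integer $q\le(2d)^{O(1)}$ with $qz\in\mathbb Z^d$. The exponent depends only on the guarantee of the oracle.*

*Proof.* We maintain an affine subspace $F\supseteq K\cap\mathbb Z^d$, described by at most $d$ integer equations of $d^{O(1)}$ bits. Initially $F=\mathbb R^d$.

Suppose that we find a rational affine function that is nonconstant on $F$ and vanishes on $K\cap\mathbb Z^d$. We then *reduce* $F$ as follows. Choose a set $I$ of coordinates that parametrizes $F$, and write the function on $F$ as $\langle y,z_I\rangle+y_0$, where $y\ne0$. Apply (F5) to $(y,y_0)$ with $N=2d+2$. The resulting equation $\langle\bar y,z_I\rangle+\bar y_0=0$ has $d^{O(1)}$ bits and holds on $K\cap\mathbb Z^d$. The signs of the coordinates are preserved, so $\bar y\neq0$. Adding this equation lowers the dimension of $F$ by one.

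Each round proceeds as follows. If $K\cap F$ has smaller dimension than $F$, reduce using an equation of its affine hull. If $F$ is a point, output it with $q=1$.

Otherwise, let $k=\dim F$, and use the Hermite normal form to write $F\cap\mathbb Z^d=z^\circ+W\mathbb Z^k$ with integral $z^\circ$ and $W$. The polytope $K'=\{x:z^\circ+Wx\in K\}$ has full dimension. Compute $x^\circ$ and $T$ for it by (F2), and let $\Lambda=T\mathbb Z^k$. Ask the oracle for a short vector $y\in\Lambda^*$. Let $\gamma=O(d^C)$ bound the factor of the oracle in all calls. There are two cases.

*Case 1: $\|y\|<1/(2\kappa)$.* The function $\langle y,Tx\rangle$ is integer-valued on $\mathbb Z^k$. On $K'$ it differs from $\langle y,Tx^\circ\rangle$ by less than $1/2$. On all integer points of $K'$ it thus equals the integer nearest to $\langle y,Tx^\circ\rangle$. We reduce using this equation.

*Case 2: $\|y\|\ge1/(2\kappa)$.* Then $\lambda_1(\Lambda^*)\ge1/(2\kappa\gamma)$. By (F3) and (F4), for any target we can find a point of $\Lambda$ within distance
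$$q=\lceil2k^{3/2}\kappa\gamma^3\rceil .$$
Take the target $qTx^\circ$. We obtain $x\in\mathbb Z^k$ with $\|T(x/q-x^\circ)\|\le1$, so $x/q\in K'$. Output $z=z^\circ+Wx/q$.

There are at most $d$ reductions, and every round works with data of polynomial size. □

**Theorem 11.** *If SVP has a randomized polynomial-time $O(d^C)$-approximation for some $C$, then DCB has a randomized polynomial-time $O(n^{1/2-\varepsilon})$-approximation for some $\varepsilon>0$.*

*Proof.* Let $B=OPT(G)$ and $h\ge2$. Let $K$ be the projection of the feasible region of the linear program onto the variables $z$. If there are no such variables, take $q=1$. Otherwise $K$ contains an integer point by Lemma 2. We apply Lemma 10, amplifying the success probability of each oracle call, and extend the resulting $z$ to a feasible solution. This solution is $q$-integral with $q\le h^{C_1}$, for a constant $C_1\ge1$.

By Theorem 4, the approximation factor is at most
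$$\min\big\{n/B,\ O\big((h^{C_1}+B/h)\log^{17}n\big)\big\}=O\big((h^{C_1}+\sqrt{n/h})\log^{17}n\big).$$
Choose $h=\lceil n^{1/(4C_1)}\rceil$. □

The same argument gives short certificates for lower bounds, with no assumption about SVP.

**Theorem 12.** *There are a constant $\varepsilon>0$ and a nondeterministic polynomial-time algorithm that accepts $(G,B)$ whenever $OPT(G)>n^{1/2-\varepsilon}B$, and never accepts when $OPT(G)\le B$. Hence distinguishing these two cases is not NP-hard under many-one reductions unless NP = coNP.*

*Proof.* Graphs of bounded size are handled by enumeration. If $m<\log^7n$, the first case cannot occur and we reject. Otherwise, we accept if $G$ has antiparallel edges.

In the remaining case, run the procedure of Lemma 10 on the polytope $K$ of Theorem 11, guessing the vector $y\in\Lambda^*\setminus\{0\}$ in each round. Accept if the linear program is infeasible, or if $K\cap F$ or $F\cap\mathbb Z^d$ becomes empty. Reject if the procedure reaches an output step or Case 2. Every reduction retains all integer points of $K$, whatever was guessed. By Lemma 2, we never accept when $OPT(G)\le B$.

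Suppose that no run accepts. The run that guesses exact shortest vectors then shows that a $q$-integral solution exists with $q\le h^{C_0}$, for an absolute constant $C_0\ge1$. Take $h=\lceil n^\delta\rceil$ with $\delta=1/(4C_0)$, and let $\varepsilon=\delta/3$. If $OPT(G)>n^{1/2-\varepsilon}B$, then $B<n^{1/2+\varepsilon}$. Theorem 4 now gives
$$OPT(G)/B=O\big((n^{1/4}+n^{1/2-2\varepsilon})\log^{17}n\big),$$
which is a contradiction for large $n$. □

## 7 Short Vectors from Better Arrangements

### 7.1 Adding Winding Numbers

An *addition system* $\mathcal A$ is a nonempty list of equations $x_a+x_b=x_c$ with $c\notin\{a,b\}$, where $a=b$ is allowed. Every variable must occur in some equation. A *solution* assigns positive integers to the variables. We write $|\mathcal A|$ for the number of equations.

For an integer $t\ge6$, we build a graph $G_t(\mathcal A)$. It has a root $o$, and for each variable it has a directed cycle of length $t$ through $o$. The cycles are otherwise disjoint. Number the vertices of each cycle $0,\dots,t$, where both $0$ and $t$ denote $o$.

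For each equation $x_a+x_b=x_c$, add the triangular grid $\{(i,j):0\le j\le i\le t\}$. It has edges from $(i,j)$ to $(i+1,j)$, $(i,j+1)$ and $(i+1,j+1)$, whenever these points exist. For $0\le i\le t$, make the following identifications:

* $(i,0)$ is vertex $i$ of the cycle of $x_a$;
* $(t,i)$ is vertex $i$ of the cycle of $x_b$;
* $(i,i)$ is vertex $i$ of the cycle of $x_c$.

Parallel edges are merged. The graph is strongly connected and has no loops. Each grid has $(t-1)(t-2)/2$ interior points, so
$$|\mathcal A|\,t^2/4\le n\le|\mathcal A|\,t^2,\qquad |E|\le12n . \tag{8}$$

**Lemma 13.**

1. *If $\mathcal A$ has a solution with all values at most $\beta$, where $\beta<t$, then $OPT(G_t(\mathcal A))\le28\beta n/t$.*
2. *From an arrangement of $G_t(\mathcal A)$ of width at most $n/2$, one can compute a solution of $\mathcal A$ with all values at most $t/2$.*

*Proof.* (1) Give the point $(i,j)$ of the grid for $x_a+x_b=x_c$ the phase $(ix_a+jx_b)/t\bmod1$. Vertex $i$ of the cycle of any variable $x$ then receives the phase $ix/t\bmod 1$, so the identifications are respected. Arrange the vertices in order of phase.

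Each edge advances the phase by an amount in $[1/t,\beta/t]$. Its length is therefore at most the number of vertices in some closed arc of length $\beta/t$. Before reduction modulo one, a row of a grid is an arithmetic progression with step $x_a/t$ and span at most $x_a$. It has at most $(x_a+2)(\beta/x_a+1)\le6\beta$ points in such an arc. By (8), the width is at most $6\beta|\mathcal A|(t+1)\le28\beta n/t$.

(2) Every face of a grid consists of edges $(u,v)$, $(v,x)$ and $(u,x)$. The sum $\ell_f(u,v)+\ell_f(v,x)$ lies in $[2,n]$ and is congruent modulo $n$ to $\ell_f(u,x)\in[1,n-1]$. So the two are equal.

Add these identities over the faces, with signs given by the orientation of the plane. The interior edges cancel, and the two boundary paths from $(0,0)$ to $(t,t)$ have the same total length. Assign to each variable the total length of its cycle divided by $n$. These numbers are positive integers, are at most $t/2$, and satisfy all the equations. □

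### 7.2 Encoding a Lattice

**Lemma 14.** *There is an absolute constant $\beta$ with the following property. Given an integer system $Ay=b$ in unknowns $y_1,\dots,y_k$, one can construct in polynomial time an addition system whose variables include $x_0,x_1,\dots,x_k$, such that:*

1. *if $Ay=b$ has a solution in $\{0,1\}^k$, the addition system has a solution with all values at most $\beta$;*
2. *for every solution of the addition system, the integers $y_i=x_i-x_0$ satisfy $Ay=x_0b$.*

*Proof.* Introduce $y_0$ and consider the system $Ay=y_0b$. In each row, move terms and expand the coefficients in binary, so that each side is a sum of terms $2^jy_i$.

While one side has two terms $2^jy$ and $2^jy'$ with the same exponent, replace them by $2^jy''+2^{j+1}y'''$. Here $y''$ and $y'''$ are new unknowns, and we record the equation
$$y+y'=y''+2y'''.$$
The number $s$ of terms on that side does not change, and an exponent in use stays in use. Thus no term is carried upward $s$ times, and the process ends within $s^2$ steps. Now equate the two sides exponent by exponent. This records equations of the forms $y=y'$ and $y=0$. For any unknown that has not occurred, record $y=y$.

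The recorded equations linearly imply $Ay=y_0b$. Conversely, a $0/1$ solution with $y_0=1$ extends to a $0/1$ solution of the recorded equations: take $y''$ and $y'''$ to be the sum and carry bits, and use the uniqueness of binary expansions.

Substitute $x_0$ for $y_0$, and substitute $x-x_0$ for every other unknown $y$, with a separate variable $x$ for each. In every recorded equation, move the negative terms to the opposite side and add $x_0+x_0$ to both sides. Each side is now a sum of at least two and at most $O(1)$ variables. Express these sums by successive additions, using fresh variables for the partial sums and one common fresh variable for the two totals.

This addition system implies the recorded equations, which gives (2). In the situation of (1), all the summands are $1$ or $2$, so all values are bounded by a constant. □

**Lemma 15.** *There is an absolute constant $c_0\geq 1$ with the following property. Given a lattice $\Lambda$ of dimension $d$ and an integer $t$ with $\beta+6\le t\le2^d$, one can construct a list of graphs $G_t(\mathcal A)$, each with $|\mathcal A|\le d^{c_0}$, in time polynomial in $t$ and the input size. At least one graph on the list satisfies both of the following:*

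1. *its optimum is at most $28\beta n/t$;*
2. *any arrangement of it of width at most $n/2$ yields, in polynomial time, a nonzero vector of $\Lambda$ whose $\ell_\infty$ norm is within a factor $O(t)$ of the minimum.*

*Proof.* We first make the entries of the basis short, by a standard argument. Compute an LLL-reduced basis $b_1,\dots,b_d$ [18]. Its Gram–Schmidt vectors satisfy $\|b^*_{i+1}\|^2\ge\|b_i^*\|^2/2$, and its Gram–Schmidt coefficients have absolute value at most $1/2$. Let $k$ be the last index with $\|b_k^*\|\le\sqrt d\,\|b_1\|$. An $\ell_\infty$-shortest vector has Euclidean norm at most $\sqrt d\,\|b_1\|$, so it is an integer combination of $b_1,\dots,b_k$.

The lengths $\|b_1^*\|,\dots,\|b^*_k\|$ are within a factor $2^{O(d)}$ of $\|b_1\|$. The unit triangular matrix of Gram–Schmidt coefficients and its inverse have norm $2^{O(d)}$. So the singular values of $(b_1,\dots,b_k)$ are also within a factor $2^{O(d)}$ of $\|b_1\|$. Scale the vectors so that these singular values lie between $4d^2$ and $2^{O(d)}$, and round all entries to integers. Rounding changes the $\ell_\infty$ norm of every linear combination by a factor of at most two. At the cost of a constant factor, we may therefore work with linearly independent vectors $b_1,\dots,b_k\in\mathbb Z^d$ whose entries have $O(d)$ bits.

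Let $v^*=\sum_lc^*_lb_l$ be an $\ell_\infty$-shortest nonzero vector of this lattice. Its coefficients have $O(d)$ bits, and their greatest common divisor is one. Choose a prime $P\in(t,2t]$. There are then an index $i$, a residue $r\in\{1,\dots,P-1\}$ and an integer $j=O(d)$ such that
$$c_i^*\equiv r\pmod P,\qquad 2^{j-1}\le\|v^*\|_\infty<2^j .$$

For every possible triple $(i,r,j)$, form the system
$$v-\sum_lc_lb_l=0,\qquad c_i-Pu=r .$$
Write each coordinate of $v$ as a difference of two $j$-bit numbers. Write $u$ and each $c_l$ as a difference of two $O(d)$-bit numbers. Taking the bits as the unknowns $y$ gives an integer system of size $d^{O(1)}$. Convert it to an addition system $\mathcal A$ by Lemma 14, and put $G_t(\mathcal A)$ on the list.

For the correct triple there is a $0/1$ solution, so Lemmas 13 and 14 give (1). By the same lemmas, an arrangement of width at most $n/2$ gives integer values of the unknowns, with $|y|\le t/2$, and an integer $x_0\in[1,t/2]$ such that
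$$v=\sum_lc_lb_l,\qquad c_i=x_0r+Pu .$$
The prime $P$ divides neither $x_0$ nor $r$. Hence $c_i\ne0$, and $v$ is a nonzero lattice vector. Finally,
$$\|v\|_\infty\le 2\cdot2^j\cdot t/2\le2t\,\|v^*\|_\infty .$$
This proves (2). □

### 7.3 The Approximation Threshold

**Theorem 16.** *The following statements are equivalent.*

*(a) For some $\varepsilon>0$, DCB has a randomized polynomial-time $O(n^{1/2-\varepsilon})$-approximation.*

*(b) For some $C$, SVP has a randomized polynomial-time $O(d^C)$-approximation.*

*Proof.* Theorem 11 shows that (b) implies (a). Assume (a), with $\varepsilon<1/2$. For bounded $d$, the LLL algorithm achieves a constant factor, so let $d$ be large.

Apply Lemma 15 with $t=\lceil d^{c_0/\varepsilon}\rceil$, and run the approximation algorithm on every graph of the list. By (8), $n\le d^{c_0}t^2$. On the graph singled out by the lemma, the algorithm returns an arrangement of width at most
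$$O(n^{1/2-\varepsilon})\cdot\frac{28\beta n}t=O\big(d^{c_0/2}\,t^{-2\varepsilon}\big)\cdot n\le\frac n2 . \tag{9}$$
Output the shortest of the nonzero lattice vectors obtained. It is an $O(t\sqrt d)$-approximation in the Euclidean norm. □

Hair and Sahai proved that the $\ell_\infty$ length of a shortest lattice vector is NP-hard to approximate within a polynomial factor, under deterministic reductions [13]. For square integer bases of dimension $d$, they later obtained the factor $d^{1/2-\eta}$ for every fixed $0<\eta<1/2$ [14, Theorem 1.4].

**Theorem 17.** *There is a constant $\varepsilon>0$ such that a deterministic polynomial-time $n^\varepsilon$-approximation for DCB, even on strongly connected graphs, implies P = NP.*

*Proof.* For large $d$, apply Lemma 15 with $t=\lceil d^{1/10}\rceil$, so that $n\le d^{c_0+1}$. Let $\varepsilon=1/(20(c_0+1))$. Then $n^\varepsilon\le d^{1/20}\le t/(56\beta)$. On the graph singled out by the lemma, the algorithm returns an arrangement of width at most $n/2$. This approximates the $\ell_\infty$ length of a shortest vector within $O(d^{1/10})$, which is NP-hard by [14]. □

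Finally, consider minimizing $\big(\sum_{e\in E}\ell_f(e)^p\big)^{1/p}$ over all arrangements. For $p=1$ this is the unweighted directed circular arrangement problem.

**Theorem 18.** *Fix $p>2$ and $0<\varepsilon<1/2-1/p$. If this objective has a randomized polynomial-time $O(n^{1/2-1/p-\varepsilon})$-approximation, then SVP has a randomized polynomial-time $O(d^C)$-approximation for some $C$.*

*Proof.* Use the graphs from the proof of Theorem 16. By (8), the graph singled out by Lemma 15 has an arrangement of cost at most $(12n)^{1/p}\cdot28\beta n/t$. The algorithm therefore returns one of cost $O(n^{1/2-\varepsilon})\cdot n/t$. As in (9), this is at most $n/2$ for large $d$. The width of an arrangement is at most its cost, so Lemma 15 again gives an $O(t\sqrt d)$-approximation for SVP. □
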